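# Testing the Conditional Mean for Essential Heterogeneity Can Cube the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Mao and Song (2026) show that an affine regression of the outcome on the propensity score is the sharp testable implication of no essential heterogeneity. We determine how much power can nevertheless be lost by testing only this restriction. We consider the marginal treatment effects (MTE) model with bounded outcomes, no covariates, and a scalar instrument whose first stage is smooth, increasing and unknown. Suppose that the share and the outcome variance of always-takers, and the share of never-takers, are bounded away from zero. If an alternative can be detected with $N$ observations, testing the affine restriction takes at most order $N^3$, and this order is attained. Thus departures from affinity can be detectable down to order $n^{-3/2}$, rather than $n^{-1/2}$, and no further. The exact worst-case exponent is $\min\{3,\,2+1/(2s),\,1+3/(2s)\}$ for $s$-Hölder MTE curves, and is $4$ without the smoothness and variance conditions. These comparisons allow both tests to be tailored to the alternative. When potential outcomes are nondecreasing functions of the selection unobservable, a single test detects MTE variation of order $n^{-1/2}$, whereas tests of the affine restriction need at least order $n^{-1/4}$ in the worst case.

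**Keywords:** Marginal treatment effect; Sharp testable implication; Hellinger distance; Sample complexity; Local power

## 1 Introduction

An instrumental variables (IV) estimate describes the people whose treatment the instrument changes (Imbens and Angrist, 1994). Whether it describes anyone else depends on essential heterogeneity, the variation of mean treatment gains with the unobservable that drives selection (Heckman, Urzúa and Vytlacil, 2006). Following Heckman, Schmierer and Urzúa (2010), its absence is usually tested by checking that the mean outcome is affine in the propensity score.

Li, Mao and Song (2026) (hereafter LMS) give this practice a foundation. Their Proposition 2.1 shows that any MTE model with an affine regression is observationally equivalent to one without essential heterogeneity. They conclude that attention can be confined to the conditional mean, and they construct a test with power against departures of order $n^{-1/2}$. Their proposition concerns regressions that are exactly affine. Power depends on a further question: if the regression is within $\varepsilon$ of affine, how close is the law of the data to the null?

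Our first contribution is to answer this question for bounded outcomes, within a covariate cell and for arbitrary instruments. Proposition 2.1 shows that the Hellinger distance to the null is $O(\varepsilon^{1/4})$. It is $O(\varepsilon^{1/3})$ if always-takers and never-takers are present and the always-takers' outcomes are not degenerate. Neither exponent can be improved.

Our second contribution is the exact worst-case cost of testing the conditional mean, for a scalar instrument with a smooth increasing first stage. Under the same nondegeneracy condition, Theorem 3.1 shows that the required sample size can be raised to the third power, but to no higher power. It also gives the exact exponent for each degree of smoothness of the MTE. The lower bounds hold even if the propensity score is known, and the matching tests do not need to know it.

Those tests are tailored to the alternative. Our third contribution is a test that is not. It compares the IV estimate with two running extrema of the outcomes and has finite-sample level under our null. When potential outcomes are nondecreasing functions of the selection unobservable, it detects MTE variation at the optimal rate $n^{-1/2}$, with no smoothness condition on the MTE.

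The gains come from the selection model itself. As the propensity score rises, the probability of being treated with an outcome in any given set cannot fall. A slight reweighting of the data can make the regression affine, but may violate these inequalities. The nearest law that respects them can be much farther away.

**Related literature:** The inequalities are due to Balke and Pearl (1997), Imbens and Rubin (1997) and Heckman and Vytlacil (2005), and Kitagawa (2015) uses them to test instrument validity. The idea that they carry information about effects is also established. With a binary instrument, Imbens and Rubin (1997) and Cheng et al. (2009) impose them in estimation. Marx (2020) uses whole outcome distributions to obtain sharp MTE bounds, attained under perfect sorting. Chetverikov and Wilhelm (2017) show that shape restrictions can improve rates in nonparametric IV regression. To our knowledge, the stability of the affine implication, and the resulting limits on power, have not been determined before.

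Our construction borrows two operations from the proof of LMS: averaging outcome laws over intervals and translating unobserved laws in the tails. We apply the first inside the support, on intervals selected by a Lipschitz envelope (Rockafellar and Wets, 1998, Chapter 9), and add a mixing step. Measuring difficulty by a Hellinger modulus follows Donoho and Liu (1991). The running extrema are the free disposal hull estimators of Deprins, Simar and Tulkens (1984), whose rates were studied by Korostelev, Simar and Tsybakov (1995).

**Organization of the paper:** Section 2 gives the framework and the stability bound. Section 3 presents the exact exponents and the envelope test. Section 4 examines the assumptions, and Section 5 concludes. All proofs are in Supplement S1.

## 2 Testing Framework

### 2.1 The MTE Model and Two Null Classes

We suppress covariates. The sharpness argument of LMS also proceeds one covariate value at a time. Fix $\alpha\in(0,1/2)$, $L\ge 50$ and $M\ge 6$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on these and on the smoothness index $s$ below.

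**Assumption 2.1 (Selection).** $U\sim\mathrm{Uniform}[0,1]$, the vector $(Y(0),Y(1),U)$ is independent of $Z$, $D=\mathbf 1\{U\le P(Z)\}$, and $Y=Y(D)$.

We observe $n$ independent draws from the law $Q$ of $(Y,D,Z)$. With $\mathrm{MTE}(u)=E[Y(1)-Y(0)\mid U=u]$, the null hypothesis is
$$H_0:\quad \mathrm{MTE}\text{ is constant almost everywhere on }(0,1).$$
Let $S=[p_-,p_+]$ be the smallest interval containing the support of $P=P(Z)$, and suppose $p_-<p_+$. The regression of $Y$ on $P$ is $G(p)=EY(0)+\int_0^p\mathrm{MTE}(u)\,du$. Write $\beta_0+\beta p$ for its least-squares line, and set
$$\psi(p)=G(p)-\beta_0-\beta p,\qquad \varepsilon(Q)^2=E\,\psi(P)^2 .$$

**Assumption 2.2 (First stage).** $Z\sim\mathrm{Uniform}[0,1]$, and $P(\cdot)$ is twice continuously differentiable with $1/L\le P\le 1-1/L$, $P'\ge 1/L$ and $|P''|\le L$.

**Assumption 2.3 (Nondegeneracy).** $p_-\ge 1/L$, $p_+\le 1-1/L$, and $\operatorname{Var}(Y(1)\mid U\le p_-)\ge 1/L$.

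We compare two null classes, in both of which the first stage is unknown.

- $\mathcal N$ contains the laws generated under Assumptions 2.1–2.2 and $H_0$, with $|Y(d)|\le M$.
- $\mathcal A$ contains all laws of $(Y,D,Z)$ with $|Y|\le M$ such that $Z$ and $P(z)=\Pr(D=1\mid Z=z)$ satisfy Assumption 2.2 and $E[Y\mid Z]$ is affine in $P(Z)$.

Thus $\mathcal N\subset\mathcal A$. We call a test *valid* if it has level $\alpha$ over $\mathcal N$, and an *affine test* if it has level $\alpha$ over $\mathcal A$. An affine test may use the data in any way, but its level rests on the conditional moment restriction alone. This is the finite-sample counterpart of the way the LMS statistic is calibrated. The bound $M$ may be as large as desired, so our results are not driven by the two inequalities for bounded outcomes noted in the supplement of LMS.

### 2.2 From Sharpness to Stability

Let $H^2(Q,\tilde Q)=\int(\sqrt{dQ}-\sqrt{d\tilde Q})^2$.

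**Proposition 2.1 (Stability).** *Suppose Assumption 2.1 holds, $|Y(d)|\le 2$ and $\varepsilon(Q)>0$. There are potential outcomes bounded by $6$ that satisfy Assumption 2.1 and $H_0$, with the same $(Z,U,D)$, and whose observed law $\tilde Q$ satisfies*
$$H(Q,\tilde Q)\le C\,\varepsilon(Q)^{1/4}.$$
*Under Assumption 2.3 they can be chosen so that*
$$H(Q,\tilde Q)\le C\,\varepsilon(Q)^{1/3}.$$

The proposition does not use Assumption 2.2. The instrument may have any dimension, and the propensity score may have atoms or gaps in its support. Theorem 3.1 and Proposition 4.1(iii) imply that both exponents are best possible.

## 3 The Cost of Testing the Conditional Mean

### 3.1 The Exact Exponent

Let $N(Q)$ be the smallest sample size at which some valid test has power at least $1-\alpha$ against $Q$. Define $N_{\mathrm{aff}}(Q)$ in the same way for affine tests. In both definitions the test may depend on $Q$.

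For $s\ge0$, let $\mathcal M_s$ contain the laws with $\varepsilon(Q)>0$ generated under Assumptions 2.1–2.3, with $|Y(d)|\le2$ and with an MTE whose $s$-Hölder norm on $S$ is at most $L$. For $s>0$ this means that the derivatives up to order $k=\lceil s\rceil-1$ are bounded by $L$, and that the $k$th is $(s-k)$-Hölder with constant $L$. For $s=0$ no smoothness is required. Put
$$r=r(s)=\begin{cases}3,&0\le s\le 1/2,\\ 2+\dfrac1{2s},&1/2\le s\le 1,\\[4pt] 1+\dfrac3{2s},&s\ge1.\end{cases}$$

**Theorem 3.1.** *Fix $s\ge0$.*

*(i) (Lower bound) Every $Q\in\mathcal M_s$ satisfies $N_{\mathrm{aff}}(Q)\asymp\varepsilon(Q)^{-2}$ and $N(Q)\ge c\,\varepsilon(Q)^{-2/r}$. Consequently,*
$$N(Q)\le N_{\mathrm{aff}}(Q)\le C\,N(Q)^{r}.$$

*(ii) (Attainment) For all sufficiently small $a>0$, the law $Q_a$ of Example 3.1 belongs to $\mathcal M_s$ and satisfies*
$$\varepsilon(Q_a)\asymp a^r,\qquad N(Q_a)\asymp a^{-2},\qquad N_{\mathrm{aff}}(Q_a)\asymp a^{-2r}.$$

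To describe the example, extend $P(\cdot)$ linearly to an increasing bijection of $\mathbb R$ and put $V=P^{-1}(U)$. Then $D=\mathbf 1\{V\le Z\}$, and $V$ has density $P'$ on $[0,1]$. All our examples use $P_0(z)=1/4+z/2$, for which $V$ is uniform on $[-1/2,3/2]$.

Fix a smooth function $\varphi$ with compact support in $(0,1)$ such that $|\varphi|\le1$, $\int\varphi=0$, $\varphi=-1$ on $[1/5,2/5]$ and $\varphi=1$ on $[3/5,4/5]$.

We also need a small perturbation of an outcome that records $V$. Given $e>0$, cut $[-1/2,3/2]$ into $k=\lceil2/e\rceil$ equal cells, numbered $i=0,\dots,k-1$. When $V$ is in cell $i$, round $m(V)$ at random, without bias, to an adjacent point of the lattice $e(\mathbb Z+i/k)$. We call the result the *$e$-labelled version* of $m(V)$. It has conditional mean $m(V)$ and lies within $e$ of it. Since the lattices are disjoint, it reveals the cell.

**Example 3.1.** Let $t=\max(s,1/2)$, let $K$ be a large constant, and put
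$$w=Ka^{1/t},\qquad J=\lceil a^2/w^2\rceil,\qquad \tau(v)=a\sum_{j=0}^{J-1}\varphi\Big(\frac{v-1/4}{w}-j\Big).$$
Set $Y(0)=V$. If $s\ge1$, set $Y(1)=V+\tau(V)$. If $s<1$, let $Y(1)$ be the $a^3$-labelled version of $V+\tau(V)$.

For $s\ge1$, both potential outcomes are smooth increasing functions of one factor, and the MTE has a single oscillation. For $s\le1/2$, the MTE has amplitude $a$ and wavelength of order $a^2$. The regression then moves by only about $a^3$, yet order $a^{-2}$ observations suffice to reject $H_0$.

**Corollary 3.1 (Local power).** *Let $Q_n\in\mathcal M_s$.*

*(i) If $\varepsilon(Q_n)=o(n^{-1/2})$, every sequence of affine tests has limiting power at most $\alpha$.*

*(ii) If $\varepsilon(Q_n)=o(n^{-r/2})$, the same holds for every sequence of valid tests.*

*(iii) If $t_n\to0$ and $n^{r/2}t_n\to\infty$, one can choose $Q_n$ with $\varepsilon(Q_n)\asymp t_n$ and valid tests whose power against $Q_n$ tends to one.*

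The local rate $n^{-1/2}$ in Theorem 3.2 of LMS is therefore the limit for affine tests. For valid tests, the limit over $\mathcal M_s$ is $n^{-3/2}$ without smoothness and $n^{-5/4}$ for Lipschitz MTE curves. Since $r(s)>1$ for every $s$, no finite degree of smoothness removes the gap.

### 3.2 An Envelope Test

Write $\tau(v)=E[Y(1)-Y(0)\mid V=v]$. Under Assumptions 2.1–2.2, the quantity $E[(Z-\frac12)D\mid V=v]$ equals $v(1-v)/2$ on $[0,1]$ and zero elsewhere. Hence
$$b_{\mathrm{IV}}:=\frac{E[(Z-\frac12)Y]}{E[(Z-\frac12)D]}=\int_0^1\tau(v)\,\omega(v)\,dv,\qquad E[(Z-\tfrac12)D]\ge\frac1{12L},\tag{3.1}$$
where $\omega$ is the probability density proportional to $v(1-v)P'(v)$. We measure essential heterogeneity by the mean absolute deviation
$$\delta(Q)=\int_0^1|\tau(v)-b_{\mathrm{IV}}|\,\omega(v)\,dv .$$

**Algorithm 3.1.**

1. Compute the sample analogue $\hat b$ of the ratio in (3.1), raising its denominator to $1/(12L)$ if it is smaller.
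2. Compute $\hat m_1(z)=\max\{Y_i:D_i=1,\ Z_i\le z\}$ and $\hat m_0(z)=\min\{Y_i:D_i=0,\ Z_i\ge z\}$. An empty maximum is $-M$ and an empty minimum is $M$.
3. Reject $H_0$ if
$$T_n:=\int_0^1\big(\hat b-\hat m_1(z)+\hat m_0(z)\big)_+\,dz>\frac{12LM}{\alpha\sqrt n}.$$

The difference $\hat m_1-\hat m_0$ bounds $\tau$ from above, up to an integrated error of order $n^{-1/2}$. Under $H_0$, $\tau$ equals the IV estimand, so $\hat b$ cannot exceed this envelope by much.

**Theorem 3.2.** *(i) (Level) Algorithm 3.1 is valid for every $n$.*

*(ii) (Power) Suppose Assumptions 2.1–2.2 hold, $|Y(d)|\le M$, and*
$$|Y(d)-m_d(V)|\le\sigma\quad\text{a.s., for nondecreasing functions } m_0,m_1.\tag{3.2}$$
*If $\delta(Q)\ge C(\sigma+n^{-1/2})$, the test rejects with probability at least $1-C/(\sqrt n\,\delta(Q))$.*

*(iii) (Optimality) For every positive sequence $\delta_n\to0$ there are $Q_n\in\mathcal M_0$ satisfying (3.2) with $\sigma=0$, and with $\delta(Q_n)\ge\delta_n$ for large $n$, such that the following holds. If $\delta_n=o(n^{-1/4})$, affine tests have limiting power at most $\alpha$. If $\delta_n=o(n^{-1/2})$, so do all valid tests.*

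Condition (3.2) is used only for power. The nonincreasing case is handled by applying the test to $-Y$. The critical value is very conservative and serves to establish the rate.

## 4 The Role of the Assumptions

In Example 3.1, the selection unobservable almost determines the outcomes. The next result shows what remains with a fixed amount of noise, gives a condition under which the affine restriction loses only a constant factor, and removes the variance condition.

**Proposition 4.1.** *(i) (Fixed noise) Let $k\ge1$ be an integer, $0<a\le\sigma\le1/8$, and $f(v)=\sin(4\pi kv)\mathbf 1\{1/4\le v\le3/4\}$. Take the first stage $P_0$ and*
$$Y(0)=V+\xi_0,\qquad Y(1)=V+af(V)+\xi_1,$$
*where $(\xi_0,\xi_1)$ is independent of $(V,Z)$, $E\xi_d=0$ and $|\xi_d|\le\sigma$. Then*
$$N(Q)/N_{\mathrm{aff}}(Q)\le C(k^{-2}+\sigma^3).$$

*(ii) (Overlap) Let $Q\in\mathcal M_s$ with $s>0$. Suppose that, for almost every $u\in S$, the law of $Y(1)$ given $U=u$ is at least $c_0>0$ times its law given $U\le p_-$. Then $N(Q)\asymp N_{\mathrm{aff}}(Q)$, with constants that also depend on $c_0$.*

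*(iii) (No variance condition) If the variance condition is removed from the definition of $\mathcal M_0$, then $N_{\mathrm{aff}}\le CN^4$ throughout the enlarged class. This class contains a sequence along which $N\to\infty$, $N_{\mathrm{aff}}\ge cN^4$, and $\operatorname{Var}(Y\mid Z)$ stays bounded away from zero.*

In part (i), the direction $f$ and the noise stay fixed as $a\to0$. Even along such Pitman sequences, the relative efficiency of the best affine test can be arbitrarily small.

## 5 Conclusion

The affine restriction exhausts the population content of no essential heterogeneity, but testing it alone can be polynomially inefficient. With bounded outcomes, a regular scalar instrument and nondegenerate always-takers, the worst case is exactly a cubing of the sample size. The losses we construct occur when outcomes are informative about the selection unobservable. Under overlap and a Hölder MTE, the loss is at most a constant factor.

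Two questions remain open. One is whether a single test can come within a modest factor of $N(Q)$ over a broad class of nonmonotone alternatives. The other is how much of the gain survives with continuous covariates, or with several instruments whose index must be estimated.

## S1 Proofs

We write $\|\cdot\|_1$ for the total variation norm of a signed measure, and $H(Q,\mathcal C)$ for the infimum of $H(Q,\tilde Q)$ over $\tilde Q\in\mathcal C$. We use the standard inequalities $H^2(Q,\tilde Q)\le\|Q-\tilde Q\|_1$ and $H^2(Q,\tilde Q)\le\int(d\tilde Q/dQ-1)^2dQ$. We also use the two-point bound: every test $\phi$ based on $n$ observations satisfies
$$E_Q\phi\le E_{\tilde Q}\phi+\sqrt n\,H(Q,\tilde Q)\tag{S.1}$$
(Tsybakov, 2009, Section 2.4). In particular, $N(Q)\ge c/H^2(Q,\mathcal N)$ and $N_{\mathrm{aff}}(Q)\ge c/H^2(Q,\mathcal A)$. Since $H\le\sqrt2$, a bound of the form $H\le C\varepsilon^\gamma$ needs proof only for small $\varepsilon$.

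### S1.1 Proofs for Section 2

Let $F_d(\cdot\mid u)$ be the law of $Y(d)$ given $U=u$. Any pair of such kernels defines a model satisfying Assumption 2.1. The law of $(Y,D)$ given $Z$ is $Q_{P(Z)}$, where
$$Q_p(\cdot,1)=\int_0^pF_1(\cdot\mid u)\,du,\qquad Q_p(\cdot,0)=\int_p^1F_0(\cdot\mid u)\,du.$$
In every model, therefore,
$$\|Q_p-Q_q\|_1\le2|p-q|.\tag{S.2}$$
If $|Y(d)|\le2$, then $G$ is $4$-Lipschitz. The least-squares slope is a weighted average of difference quotients of $G$, so $|\beta|\le4$.

For $\kappa>0$, define
$$\Gamma=\{p\in S:\ |\psi(p)|\le|\psi(q)|+\kappa|p-q|\text{ for all }q\in S\},$$
and let $d_\kappa(p)$ be the distance from $p$ to $\Gamma$.

**Lemma S1.1.** *Under the conditions of Proposition 2.1, $d_\kappa\le|\psi|/\kappa$ on $S$. For $\kappa\le1/(16L)$ there is a null model as described in that proposition with*
$$H^2(Q,\tilde Q)\le C\,Ed_\kappa(P)+C\kappa.$$
*Under Assumption 2.3, the last term can be replaced by $C\kappa^2$.*

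*Proof. Step 1: The set $\Gamma$.* For $p\in S$, let $q(p)$ minimize $q\mapsto|\psi(q)|+\kappa|p-q|$ over $S$. The triangle inequality gives $q(p)\in\Gamma$, and comparison with $q=p$ gives
$$|\psi(q(p))|+\kappa|p-q(p)|\le|\psi(p)|.\tag{S.3}$$
Thus $\Gamma$ is nonempty and $d_\kappa\le|\psi|/\kappa$.

The set $\Gamma$ is closed and contains the zeros of $\psi$ in $S$, and $|\psi|$ is $\kappa$-Lipschitz on it. If $\psi$ has opposite signs at $p,p'\in\Gamma$, there is a zero $q$ between them. Then
$$|\psi(p)-\psi(p')|\le\kappa|p-q|+\kappa|q-p'|=\kappa|p-p'|.$$
Hence $\psi$ itself is $\kappa$-Lipschitz on $\Gamma$.

*Step 2: Pooling.* Put $t_-=\min\Gamma$ and $t_+=\max\Gamma$. Define kernels $F_d^*$ as follows.

- On $\Gamma$, keep $F_d$.
- On each component of $[t_-,t_+]\setminus\Gamma$, use the average of $F_d$ over that component.
- On $[0,t_-)$, let $F_1^*$ be the average of $F_1$ over this interval, and let $F_0^*$ be its translate by $-\beta$.
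- On $(t_+,1]$, let $F_0^*$ be the average of $F_0$ over this interval, and let $F_1^*$ be its translate by $\beta$.

All outcomes lie in $[-6,6]$. The new curve $\mathrm{MTE}^*$ equals $\beta$ on the two tails. On each component, $\mathrm{MTE}^*-\beta$ is a difference quotient of $\psi$ between two points of $\Gamma$. At almost every point of $\Gamma$, it equals $\psi'$ and is a limit of such quotients. By Step 1, $|\mathrm{MTE}^*-\beta|\le\kappa$ almost everywhere.

The construction preserves $\int_0^qF_1$ and $\int_q^1F_0$ for every $q\in\Gamma$, so $Q_q^*=Q_q$ there. Applying (S.2) to both models gives
$$H^2(Q,Q^*)\le E\|Q_P-Q_P^*\|_1\le4\,Ed_\kappa(P).\tag{S.4}$$

*Step 3: Mixing.* Let $R_1,R_0$ be laws on $[-6,6]$, and let $\Delta$ be the mean of $R_1$ minus the mean of $R_0$. Suppose $|\Delta-\beta|\ge g:=1/(4L)$. Put $b=\beta-\kappa$ if $\Delta<\beta$, and $b=\beta+\kappa$ otherwise. Set
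$$\pi(u)=\frac{\mathrm{MTE}^*(u)-b}{\mathrm{MTE}^*(u)-\Delta},\qquad \tilde F_d(\cdot\mid u)=(1-\pi(u))F_d^*(\cdot\mid u)+\pi(u)R_d.$$
Since $\kappa\le g/4$, we have $0\le\pi\le\bar\pi:=3\kappa/g<1$. The new MTE equals $b$ almost everywhere, so $H_0$ holds.

Without Assumption 2.3, take $R_1$ and $R_0$ to be point masses at $-3$ and $3$. Then $H^2(Q^*,\tilde Q)\le2\bar\pi\le C\kappa$.

*Step 4: Cheaper mixing under Assumption 2.3.* Let $A_1$ be the law of $Y(1)$ given $U\le p_-$, and $A_0$ the law of $Y(0)$ given $U>p_+$. Call their means $\mu_1$ and $\mu_0$. Take
$$R_0=A_0,\qquad R_1(dy)=\big(1\pm(y-\mu_1)/4\big)A_1(dy).$$
Then $\Delta=\mu_1-\mu_0\pm\operatorname{Var}(A_1)/4$, so one of the two signs gives $|\Delta-\beta|\ge g$. Also $R_d\le2A_d$.

On $[0,p_-)$ we have $F_1^*\ge p_-A_1$. Hence $Q_p^*(\cdot,1)\ge A_1/L^2$ for all $p\in S$. It follows that
$$\tilde Q_p(\cdot,1)-Q_p^*(\cdot,1)=\int_0^p\pi(u)\{R_1-F_1^*(\cdot\mid u)\}\,du$$
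lies between $-\bar\pi\,Q_p^*(\cdot,1)$ and $2L^2\bar\pi\,Q_p^*(\cdot,1)$. The same argument applies to $D=0$. Therefore $|d\tilde Q/dQ^*-1|\le C\kappa$, and $H^2(Q^*,\tilde Q)\le C\kappa^2$.

In both cases, (S.4) and the triangle inequality complete the proof. ∎

*Proof of Proposition 2.1.* Lemma S1.1 gives $Ed_\kappa(P)\le\varepsilon/\kappa$. Take $\kappa=\varepsilon^{1/2}$ for the first claim and $\kappa=\varepsilon^{1/3}$ for the second. ∎

### S1.2 Proofs for Section 3

Under Assumption 2.2, $P'\le L+1$. Hence $S$ has length at least $1/L$, and the density of $P$ on $S$ lies in $[1/(L+1),L]$. When $|Y(d)|\le2$, the function $\psi$ is $8$-Lipschitz and has a zero in $S$. Integrating $\psi^2$ near its maximum then gives
$$\sup_S|\psi|\le C\varepsilon^{2/3}.\tag{S.5}$$

**Lemma S1.2.** *Suppose Assumptions 2.1–2.2 hold, $|Y(d)|\le2$ and $\varepsilon>0$. Then $N_{\mathrm{aff}}(Q)\le C\varepsilon^{-2}$. If also $\nu(Z):=E[\operatorname{Var}(Y\mid D,Z)\mid Z]\ge c$, then $H(Q,\mathcal A)\le C\varepsilon$. This last condition holds under Assumption 2.3.*

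*Proof.* Let $f(Z)=\psi(P(Z))/\varepsilon$, computed from $Q$. Then $Ef=0$, $Ef^2=1$, $E_Q[Yf]=\varepsilon$ and $E_Q[Df]=0$. Under a law in $\mathcal A$, we have $E[Yf]=bE[Df]$ with $|b|\le2ML$. So either $|E[Df]|\ge\varepsilon/(8ML)$ or $|E[Yf]|\le\varepsilon/4$.

Reject when the sample mean of $Yf$ is at least $\varepsilon/2$ and that of $Df$ is at most $\varepsilon/(16ML)$ in absolute value. By Chebyshev's inequality, both error probabilities are at most $C/(n\varepsilon^2)$.

For the second claim, define
$$\frac{d\tilde Q}{dQ}=1-\frac{\psi(P)\,(Y-E[Y\mid D,Z])}{\nu(Z)}.$$
By (S.5), this is nonnegative for small $\varepsilon$. It preserves the law of $(D,Z)$ and changes the regression to $G-\psi$. Thus $\tilde Q\in\mathcal A$, and $H^2(Q,\tilde Q)\le E[\psi(P)^2/\nu(Z)]\le C\varepsilon^2$.

Finally, Assumption 2.3 gives $\nu(Z)\ge p_-\operatorname{Var}(A_1)\ge L^{-2}$. ∎

**Lemma S1.3.** *Every $Q\in\mathcal M_s$ satisfies $H(Q,\mathcal N)\le C\varepsilon^{1/r}$.*

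*Proof.* For $s\le1/2$ this is Proposition 2.1.

For any $s>0$, consider an interval $I\subset S$ of length $\lambda$. On $I$, the function $\psi$ is within $C\lambda^{s+1}$ of a Taylor polynomial of degree $\lceil s\rceil$, and $\psi'$ is within $C\lambda^s$ of the derivative of that polynomial. Equivalence of norms on polynomials, after rescaling $I$, gives
$$\sup_I|\psi'|\le C_0\Big\{\lambda^{-3/2}\Big(\int_I\psi^2\Big)^{1/2}+\lambda^s\Big\}.\tag{S.6}$$
Given a small $\kappa$, choose $\lambda$ so that $C_0\lambda^s=\kappa/2$. Then
$$\sup_I|\psi'|\ge\kappa\quad\Longrightarrow\quad\int_I\psi^2\ge c\kappa^2\lambda^3.\tag{S.7}$$

Suppose $s\ge1$, and take $\kappa=C_1\varepsilon^{2s/(2s+3)}$. For large $C_1$, the conclusion of (S.7) contradicts $\int_S\psi^2\le(L+1)\varepsilon^2$. Hence $|\psi'|<\kappa$ on $S$ and $\Gamma=S$. Lemma S1.1 gives $H(Q,\mathcal N)\le C\kappa$, as required.

Suppose $1/2<s<1$. Take $p\in S\setminus\Gamma$ and $q=q(p)$. If $|p-q|\ge\lambda$, then (S.3) gives
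$$d_\kappa(p)\le\frac{|p-q|^2}{\lambda}\le\frac{\psi(p)^2}{\kappa^2\lambda}.$$
If $|p-q|<\lambda$, then (S.3) and the mean value theorem give a point between $p$ and $q$ at which $|\psi'|\ge\kappa$. Applying (S.7) to an interval containing both points yields
$$d_\kappa(p)\le\lambda\le\frac{C}{\kappa^2\lambda^2}\int_{S\cap[p-\lambda,p+\lambda]}\psi^2.$$
Integrating these two bounds over $p$ gives $Ed_\kappa(P)\le C\varepsilon^2/(\kappa^2\lambda)$. By Lemma S1.1,
$$H^2(Q,\mathcal N)\le C\big(\varepsilon^2\kappa^{-2-1/s}+\kappa^2\big).$$
Take $\kappa=\varepsilon^{2s/(4s+1)}$. ∎

We now turn to the tests. Given statistics $T_1,\dots,T_k$ of one observation with values in $[0,1]$, say that $\tilde Q$ *matches $Q$ within $h$* if $|(E_{\tilde Q}T_j)^{1/2}-(E_QT_j)^{1/2}|\le h$ for all $j$. Matching implies
$$|E_{\tilde Q}T_j-E_QT_j|\le2h(E_QT_j)^{1/2}+h^2.\tag{S.8}$$

**Lemma S1.4.** *If no law in $\mathcal N$ matches $Q$ within $h$, some test of $\mathcal N$ against $Q$ has both error probabilities at most $4k/(nh^2)$.*

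*Proof.* Let $T\in[0,1]$ have mean $\mu>0$ and sample mean $\bar T$. Then
$$E(\bar T^{1/2}-\mu^{1/2})^2\le\operatorname{Var}(\bar T)/\mu\le1/n.$$
The bound $1/n$ is trivial when $\mu=0$. Reject when $|\bar T_j^{1/2}-(E_QT_j)^{1/2}|\le h/2$ for all $j$, and apply Markov's inequality. ∎

Every list of statistics below includes $\frac12+(Z-\frac12)Y/M$. By (3.1) and (S.8), a null law with constant MTE $b$ that matches $Q$ within $h\le1$ then satisfies
$$|b|\le C\big(|E_Q[(Z-\tfrac12)Y]|+h\big).\tag{S.9}$$

Consider a model with first stage $P_0$ and a function $m$. A *decoder of accuracy $e$* is a Borel map $\rho:\mathbb R\to[-1/2,3/2]\cup\{\infty\}$ such that
$$|y-m(\rho(y))|\le e\ \text{ whenever }\rho(y)<\infty,\qquad|\rho(Y(1))-V|\le e\ \text{ a.s.}$$
If $Y(1)=m(V)$ with $m$ continuous and strictly increasing, the inverse of $m$ is a decoder of accuracy zero. If $Y(1)$ is the $e$-labelled version of a bounded $m(V)$, send each of its finitely many values to a value of $V$ that can produce it. In both cases, send all other $y$ to $\infty$.

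The next lemma shows that a decoder built for $Q$ must work for most individuals in any matching model.

**Lemma S1.5.** *Let $Q$ have first stage $P_0$ and a decoder $\rho$ of accuracy $e$. Let $I\subset[0,1]$ be a union of disjoint intervals of length $\ell$, with total length $|I|$. Let $1/\theta\ge10$ be an integer, and suppose*
$$0<\eta\le\theta\ell,\qquad e\le\theta\eta,\qquad h^2\le\theta^6\eta|I|.$$
*There are $1/\theta+2$ statistics such that every model satisfying Assumptions 2.1–2.2 whose law matches $Q$ within $h$ has*
$$\widetilde\Pr\big(|\rho(Y(1))-V|\ge\eta\ \big|\ V\in I\big)\le C\theta.$$
*Here $V$ is defined from that model's own first stage $\tilde P$, and $C$ does not depend on $\theta$.*

*Proof. Step 1: The probability of $\{V\in I\}$.* Divide $[0,1]$ into intervals $B$ of length $\theta$, and use the statistics $D\mathbf 1\{Z\in B\}$. Since $h\le\theta^3$, (S.8) shows that the average of $\tilde P-P_0$ over each $B$ is at most $3\theta^2$ in absolute value.

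The difference of two adjacent averages is $\theta$ times a weighted average of $\tilde P'-1/2$ over the two intervals. Together with $|\tilde P''|\le L$, this gives $|\tilde P'-1/2|\le(6+2L)\theta$ on $[0,1]$. Hence
$$\widetilde\Pr(V\in I)\le(1/2+C\theta)|I|.\tag{S.10}$$

*Step 2: The probability of correct decoding.* Obtain $I^\circ$ by removing length $\eta$ from both ends of each interval of $I$. Use the indicators of
$$E^+=\{D=1,\ \rho(Y)\in I^\circ,\ 0\le Z-\rho(Y)\le\eta\},$$
$$E^-=\{D=1,\ \rho(Y)\in I^\circ,\ -\eta\le Z-\rho(Y)<0\}.$$
Put $R=\rho(Y(1))$. Integrating over $Z$ given $(R,V)$ shows that, in either model,
$$\Pr(E^+)-\Pr(E^-)=E\big[(\eta-|R-V|)_+\mathbf 1\{R\in I^\circ\}\big]\le\eta\Pr(V\in I,\ |R-V|<\eta).$$

Under $Q$ we have $|R-V|\le\theta\eta$, so
$$(1-4\theta)|I|/2\le\Pr(R\in I^\circ)\le|I|/2.$$
Therefore $Q(E^+)-Q(E^-)\ge(1-5\theta)\eta|I|/2$ and $Q(E^\pm)\le\eta|I|/2$. By (S.8), matching changes each of these two probabilities by at most $\theta\eta|I|$. It follows that
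$$\widetilde\Pr(V\in I,\ |R-V|<\eta)\ge(1/2-5\theta)|I|.$$
Subtract this from (S.10), and divide by $\widetilde\Pr(V\in I)\ge|I|/L$. ∎

*Proof of Theorem 3.1.* Part (i) follows from Lemmas S1.2 and S1.3, the bound (S.1), and $\mathcal N\subset\mathcal A$. We prove (ii).

*Step 1: Membership.* For $K\ge4$ and small $a$,
$$Jw\le a^{2-1/t}/K+w\le1/2.$$
So $\tau$ is supported in $[1/4,3/4]$, and $|Y(d)|\le2$. The always-takers have $V$ uniform on $[-1/2,0]$ and $E[Y(1)\mid V]=V$. Their outcome variance is therefore at least $1/48\ge1/L$.

The curve $\mathrm{MTE}(u)=\tau(2u-1/2)$ is nonconstant on $S$. Its $s$-Hölder norm is at most $Caw^{-t}=CK^{-t}$, with $C$ independent of $K$. Fix $K$ so large that this is at most $L$ and, when $s\ge1$, so large that $|\tau'|\le1/2$. Then $Q_a\in\mathcal M_s$. With $m(v)=v+\tau(v)$, there is a decoder of accuracy $e\le a^3$.

*Step 2: The regression.* We have $E[Y\mid Z=z]=EY(0)+\frac12\int_0^z\tau$. The last term is bounded by $aw$ and vanishes outside an interval of length $Jw$. Hence
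$$\varepsilon^2\le Ja^2w^3,\qquad|E_{Q_a}[(Z-\tfrac12)Y]|\le aw.\tag{S.11}$$
If $s\ge1$, then $J=1$ and $\varepsilon^2\le Ca^{2+3/s}$. If $s<1$, then $J\le2a^2/w^2$ for small $a$, and $\varepsilon^2\le Ca^{4+1/t}$. In both cases $\varepsilon\le Ca^r$.

*Step 3: The statistics.* Let $I$ be the union of the $J$ intervals of length $\ell=w/5$ corresponding to $[1/5,2/5]$, so that $\tau=-a$ on $I$. For a small $\theta$ with $1/\theta$ an integer, put
$$\eta=\theta\min(a,w)/5,\qquad h=\theta^4a/5.$$
Since $J\ge\max(1,a^2/w^2)$, we have $|I|\ge a/5$ and $\eta|I|\ge\theta a^2/25$. Also $\min(a,w)\ge a^2$, so $e\le\theta\eta$ for small $a$. Thus Lemma S1.5 applies.

Use the statistics of that lemma, the statistic behind (S.9), and the indicators of
$$\{D=0,\ Y<Z\}\qquad\text{and}\qquad\{D=1,\ Y>Z+2a\}.$$
Both events have probability zero under $Q_a$.

*Step 4: No null law matches.* Suppose that a null model with constant MTE $b$ matches $Q_a$ within $h$. We compute in this model, with constants that do not depend on $\theta$ or $a$.

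Each of the last two events has probability at most $h^2$. Condition on $(Y(0),Y(1),V)$, with $V\in[1/4,3/4]$. The conditional probabilities of the two events are at least
$$\min\{(V-Y(0))_+,1/4\}\qquad\text{and}\qquad\min\{(Y(1)-V-2a)_+,1/4\}.$$
Let $X=(V-Y(0))_++(Y(1)-V-2a)_+$. Since outcomes are bounded,
$$E[X\mid V\in I]\le Ch^2/|I|\le C\theta a.$$

If $V\in I$ and $R=\rho(Y(1))$ satisfies $|R-V|<\eta$, then
$$Y(1)\le R+\tau(R)+e\le V-a+C\theta a,$$
because $|\tau'|\le Ca/w$. Therefore, on $\{V\in I\}$,
$$Y(1)-Y(0)\le-a+C\theta a+3a\,\mathbf 1\{|R-V|\ge\eta\}+X.$$
Taking expectations given $V\in I$ and using Lemma S1.5 gives $b\le-(1-C\theta)a$.

On the other hand, (S.9) and (S.11) give $|b|\le C(w+\theta)a$. These bounds are incompatible if $\theta$ is fixed small enough and $a$ is then taken small enough.

*Conclusion.* Lemma S1.4 gives $N(Q_a)\le Ca^{-2}$. By part (i) and Step 2,
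$$ca^{-2}\le c'\varepsilon^{-2/r}\le N(Q_a)\le Ca^{-2}.$$
Hence $N(Q_a)\asymp a^{-2}$ and $\varepsilon\asymp a^r$. Part (i) then gives $N_{\mathrm{aff}}(Q_a)\asymp a^{-2r}$. ∎

*Proof of Corollary 3.1.* Parts (i) and (ii) follow from (S.1) and Lemmas S1.2 and S1.3. For (iii), take Example 3.1 with $a_n=t_n^{1/r}$. The test just constructed has both error probabilities at most $C/(na_n^2)$, which tends to zero. ∎

*Proof of Theorem 3.2.* The sample numerator and denominator in (3.1) have standard deviations at most $M/\sqrt{12n}$ and $1/\sqrt{12n}$. Raising the denominator to $1/(12L)$ cannot increase its error, and $|b_{\mathrm{IV}}|\le2M$. Hence
$$E|\hat b-b_{\mathrm{IV}}|\le12L\cdot\frac{3M}{\sqrt{12n}}\le\frac{11LM}{\sqrt n}.\tag{S.12}$$

(i) Let $\bar m_d(v)=E[Y(d)\mid V=v]$. Under $H_0$, $\bar m_1-\bar m_0=b_{\mathrm{IV}}$ almost everywhere, so
$$T_n\le|\hat b-b_{\mathrm{IV}}|+\int_0^1(\bar m_1-\hat m_1)_++\int_0^1(\hat m_0-\bar m_0)_+.$$
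For $y\in[-M,M]$, put $q_y(v)=\Pr(Y(1)>y\mid V=v)$ and $K_y(z)=\int_0^zq_y$. Since $P'\ge1/L$ and $q_y\le1$,
$$\Pr(D=1,\ Y>y,\ Z\le z)\ge\frac1L\int_0^zK_y\ge\frac1L\int_0^zK_yq_y=\frac{K_y(z)^2}{2L}.$$
The inequality $\hat m_1(z)\le y$ holds only if no observation falls in this event. By Jensen's inequality and the substitution $x=K_y(z)$,
$$E\int_0^1(\bar m_1-\hat m_1)_+\le\int_{-M}^M\!\int_0^1q_y(z)\,e^{-nK_y(z)^2/(2L)}\,dz\,dy\le2M\int_0^\infty e^{-nx^2/(2L)}dx.$$
The last expression equals $M\sqrt{2\pi L/n}$, which is at most $LM/(2\sqrt n)$. The term involving $\hat m_0$ is symmetric. Thus $ET_n\le12LM/\sqrt n$, and Markov's inequality gives the level.

(ii) A treated observation with $Z_i\le z$ has $V_i\le z$. So $\hat m_1(z)\le m_1(z)+\sigma$ for almost every $z$. Likewise $\hat m_0(z)\ge m_0(z)-\sigma$. Hence $\hat m_1-\hat m_0\le\tau+4\sigma$ almost everywhere.

By (3.1), $\delta(Q)=2\int_0^1(b_{\mathrm{IV}}-\tau)_+\,\omega$, and $\omega\le C$. Therefore
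$$T_n\ge c\,\delta(Q)-4\sigma-|\hat b-b_{\mathrm{IV}}|.$$
The claim follows from (S.12) and Markov's inequality.

(iii) Take the first stage $P_0$, with $Y(0)=V$ and $Y(1)=V+\tau(V)$, where
$$\tau(v)=a\sum_{j=0}^{J-1}\varphi(Jv-j),\qquad a=\frac1{2J\sup|\varphi'|}.$$
Both outcomes are increasing in $V$, and $Q\in\mathcal M_0$. As in (S.11), $\varepsilon\le Ca^2$ and $|b_{\mathrm{IV}}|\le Ca^2$. Hence $\delta(Q)\asymp a$ for large $J$.

Lemma S1.2 gives $H(Q,\mathcal A)\le Ca^2$. Moreover $|\psi'|\le2a$, so the choice $\kappa=2a$ makes $\Gamma=S$. Lemma S1.1 then gives $H(Q,\mathcal N)\le Ca$. Choose $J=J_n$ so that $\delta_n\le\delta(Q_n)\le C\delta_n$, and apply (S.1). ∎

### S1.3 Proofs for Section 4

*Proof of Proposition 4.1.* (i) Here $Q\in\mathcal M_0$, and the regression is within $a/k$ of a constant. Hence $N_{\mathrm{aff}}\ge ck^2/a^2$ and $|E_Q[(Z-\frac12)Y]|\le a/k$. Since $N\le N_{\mathrm{aff}}$, we may assume that $k$ exceeds any fixed constant.

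Suppose $g(y,v)$ is Lipschitz in $v$ and vanishes for $v\notin(0,1)$. Integrating over $Z$ shows that, under Assumptions 2.1–2.2,
$$Eg(Y(1),V)=-E[D\,\partial_vg(Y,Z)],\qquad Eg(Y(0),V)=E[(1-D)\,\partial_vg(Y,Z)].\tag{S.13}$$
Let $\chi$ be the odd function with $\chi(x)=\min\{x,(4\sigma-x)_+\}$ for $x\ge0$. Then $|x-\chi(x)|\le2(|x|-2\sigma)_+$. We apply (S.13) to
$$g_1(y,v)=f(v)\chi(y-v),\qquad g_2(y,v)=\{v(1-v)\}_+\,(|y-v|-2\sigma)_+.$$
For $|y|\le M$, their $v$-derivatives are bounded by $C(1+k\sigma)$ and $C$, respectively. As statistics, use the positive and negative parts of the four observable integrands in (S.13), divided by these bounds, together with the statistic behind (S.9).

Suppose that a null model with constant MTE $b$ matches $Q$ within $h\le\sqrt\sigma$. Under $Q$, $g_2(Y(d),V)=0$. So its mean in the null model is at most $Ch$. Let
$$\Lambda=E[g_1(Y(1),V)-g_1(Y(0),V)].$$
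Under $Q$, $\Lambda=a\,Ef(V)^2=a/8$. In the null model, the bound on $|x-\chi(x)|$ and (S.9) give
$$|\Lambda|\le|b\,Ef(V)|+Ch\le C(a/k+h).$$

Next, $\partial_vg_1(Y,Z)$ vanishes unless $|Y-Z|\le4\sigma$. Under $Q$ this requires $|V-Z|\le6\sigma$, which has probability at most $6\sigma$. By (S.8), the two values of $\Lambda$ differ by at most $C(1+k\sigma)h\sqrt\sigma$. Hence
$$a/8\le Ca/k+Ch(1+k\sigma^{3/2}).$$
This fails when $k$ is large and $h=ca/(1+k\sigma^{3/2})$ with $c$ small. Lemma S1.4 gives $N\le C(1+k^2\sigma^3)/a^2$, which proves the claim.

(ii) Let $\zeta(dy)=(y-\mu_1)A_1(dy)/\operatorname{Var}(A_1)$, in the notation of Lemma S1.1. This signed measure has mass zero and first moment one, and $|\zeta|\le4LA_1$. Define new kernels as follows.

- On $S$, set $\tilde F_1=F_1-\psi'(u)\zeta$ and $\tilde F_0=F_0$.
- Below $p_-$, set $\tilde F_1=A_1-\psi(p_-)\zeta/p_-$, and let $\tilde F_0$ be its translate by $-\beta$.
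- Above $p_+$, keep $F_0$, and let $\tilde F_1$ be its translate by $\beta$.

By (S.5) and (S.6), $\psi$ and $\psi'$ tend to zero uniformly on $S$ as $\varepsilon\to0$. For small $\varepsilon$, the overlap condition therefore makes these kernels probability laws. Their MTE equals $\beta$.

For $p\in S$, the difference $\tilde Q_p-Q_p$ equals $-\psi(p)\zeta$ on $\{D=1\}$ and zero on $\{D=0\}$. Since $Q_p(\cdot,1)\ge A_1/L$, the density ratio differs from one by at most $4L^2|\psi(p)|$. Hence $H(Q,\mathcal N)\le C\varepsilon$, and $c\varepsilon^{-2}\le N\le N_{\mathrm{aff}}\le C\varepsilon^{-2}$.

(iii) Proposition 2.1 gives $N\ge c\varepsilon^{-1/2}$, and Lemma S1.2 gives $N_{\mathrm{aff}}\le C\varepsilon^{-2}$. Thus $N_{\mathrm{aff}}\le CN^4$.

For the example, let $a=1/(10J)$ with $J$ large. Let $\tau$ consist of translates of $a\varphi(\cdot/a)$, with $J$ of them placed consecutively on $[0.1,0.2]$ and $J$ on $[0.8,0.9]$. Take the first stage $P_0$ and
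$$Y(0)=m_0(V):=-\mathbf 1\{1/3\le V\le2/3\}.$$
Let $Y(1)$ be the $a^3$-labelled version of $m_0(V)+\tau(V)$. As in (S.11), $\varepsilon\le a^2$.

For every $z$, one treatment group contains a mass of at least $1/12$ with outcomes within $a^3$ of $-1$, and a mass of at least $1/4$ with outcomes within $a^3$ of $0$. Hence $\operatorname{Var}(Y\mid Z)\ge\nu(Z)\ge c$. Lemma S1.2 gives $N_{\mathrm{aff}}\ge ca^{-4}$.

Let $I_+\subset[0.1,0.2]$ be the union of the intervals corresponding to $[3/5,4/5]$, on which $\tau=a$. Let $I_-\subset[0.8,0.9]$ be the union of those corresponding to $[1/5,2/5]$, on which $\tau=-a$. Each has total length $1/50$. For small $a$, Lemma S1.5 applies to both, with $\ell=a/5$, $\eta=\theta a/5$ and $h^2=\theta^6\eta/50$. Add the indicators of the following events, each of which has probability zero under $Q$:
$$\{D=1,\ Z<1/3,\ Y<-2a\},\qquad\{D=0,\ Y>0\},$$
$$\{D=1,\ Y>2a\},\qquad\{D=0,\ Z>2/3,\ Y<0\}.$$

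Suppose that a null model with constant MTE $b$ matches $Q$ within $h$. An individual with $V\in I_+$ and either $Y(1)<-2a$ or $Y(0)>0$ falls in one of the first two events with probability at least $1/10$. Such individuals therefore have total mass at most $20h^2\le\theta a$, and their gains are bounded by $2M$ in absolute value.

All other individuals with $V\in I_+$ have gain at least $-2a$. Those among them with $|\rho(Y(1))-V|<\eta$ have gain at least $(1-C\theta)a$. By Lemma S1.5, it follows that $b\ge(1-C\theta)a$.

The same argument on $I_-$, using the last two events, gives $b\le-(1-C\theta)a$. This is a contradiction for a small fixed $\theta$. Lemma S1.4 now gives $N\le C/a$, so $N_{\mathrm{aff}}\ge cN^4$. Finally, $N\ge c\varepsilon^{-1/2}\ge c/a\to\infty$. ∎
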